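\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathsf N}
\newcommand{\Id}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}[2]{D_{\mathsf{KL}}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ds}{d_\star}
\newcommand{\esc}{\varepsilon_{\mathsf{sc}}}
\newcommand{\pd}{p_{\mathsf{data}}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Clip}{\mathsf{Clip}}
\newcommand{\wh}{\widehat}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}

\title{Instance-optimal high-accuracy sampling for diffusion models}
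\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a diffusion sampler whose cost is governed by the mutual information $I$ between a data point and its noisy version at the stopping level. For any data distribution on $\R^d$ with a finite second moment, and scores with $L^2$ error $\varepsilon$, its KL error is $O(\delta^2+\varepsilon^2)$. Outside an event of probability $O(\delta^2+\varepsilon^2)$, its expected number of queries is
$O(I+\min\{\ds,\sqrt{dL}\}\,L+L^2)$.
Here $\ds$ is the intrinsic dimension and $L$ is logarithmic in $1/\delta$ and the other parameters. The best previous bound with this error guarantee was $O(\ds L^2+L^3)$. Ours is always smaller by a factor of order $L$, and can be polynomially smaller. The sampler does not need to know $I$. At inverse-polynomial accuracy, we prove that every sampler with this guarantee needs $\Omega(I)$ queries on \emph{every} distribution, up to an additive logarithm. We also prove that the remaining terms are necessary in high dimension.
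\end{abstract}

\section{Introduction}

How many score evaluations does it take to draw one accurate sample from a given distribution? Does the logarithmic price of high accuracy have to multiply the dimension, or can it be paid separately?

A diffusion model provides estimates of the scores $\nabla\log p_t$, where $p_t=\pd*\N(0,t\Id)$. The task is to sample from $p_{\sigma^2}$ for a small stopping level $\sigma$. We seek an output law $\wh p$ with
\begin{equation}\label{eq:goal}
\KL{p_{\sigma^2}}{\wh p}\le\delta^2+A\,\esc^2,
\end{equation}
where $\esc$ is the $L^2$ error of the estimates and $A$ measures how much the sampler amplifies it. The continuous-time reverse diffusion has $A=O(1)$, and this is the regime we study.

The first guarantees for general distributions were polynomial in $d$ and $1/\delta$ \cite{CCLLSZ,LLT}. Later work made them linear in $d$ \cite{BDDD} and replaced $d$ by an intrinsic dimension \cite{LY}. Chen, Chewi, Daskalakis and Rakhlin \cite[Theorem 4.3 and Corollary 4.4]{CCDR} then introduced first-order rejection sampling (FORS) and obtained \eqref{eq:goal}, with $A=O(1)$, in
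\begin{equation}\label{eq:old}
O(\ds L^2+L^3)\ \text{queries},\qquad L:=\log(2\ds\kappa/\delta),\quad \kappa:=1+M^2/\sigma^2 .
\end{equation}
Here $M^2$ bounds the second moment, and $\ds\le d$ is defined through covering numbers of the support.

The worst-case dependence on the dimension is now known up to logarithms. About $\sqrt d+d/A$ queries are necessary and sufficient \cite{XP,Settle,WZ}, and $d$ may be replaced by $\ds$ in the upper bound \cite{Settle}. These faster samplers pay with a larger $A$; at $A=O(1)$ they do not improve on \eqref{eq:old}. All of these bounds multiply the dimension by several logarithms. They also measure a distribution by its support, so that any unbounded support counts as $\ds=d$. This leaves the following question.
\begin{center}
\emph{Which property of an individual distribution determines, up to a constant factor,\\ the number of queries needed for \eqref{eq:goal} with $A=O(1)$?}
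\end{center}

\subsection{Our contribution}

Above a threshold of about $\sqrt d$, the answer is the mutual information
\[
I_\sigma:=I(X;X+\sigma Z),\qquad X\sim\pd,\quad Z\sim\N(0,\Id).
\]

\paragraph{Diffusion sampling.}
Assuming only a finite second moment, Theorem~\ref{thm:main} achieves \eqref{eq:goal} with $A=O(1)$ and complexity
\begin{equation}\label{eq:new}
Q_\star:=I_\sigma+\min\{\ds,\sqrt{dL}\}\,L+L^2 .
\end{equation}
\begin{itemize}
\item We always have $Q_\star\lesssim\ds L+L^2$, which saves a factor $L$ over \eqref{eq:old}.
\item The term $I_\sigma$ carries no logarithmic factor and does not depend on $\delta$. For example, if $M^2=O(d\sigma^2)$, then $Q_\star=O(d)$ for every $\delta\ge\exp(-d^{1/3})$.
\item The sampler adapts to $I_\sigma$. When $\ds=d$ and $I_\sigma\le\sqrt d$, it uses $\widetilde O(\sqrt d)$ queries with $A=O(1)$. The earlier bounds give $\widetilde O(d)$ queries, or else $A$ polynomial in $d$.
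\end{itemize}
Combining our method with the sampler of \cite{Settle} also gives $\widetilde O(\sqrt{I_\sigma}+d^{1/4})$ queries when the scores are exact (Proposition~\ref{prop:exact}).

\paragraph{Lower bounds.}
At inverse-polynomial accuracy, a sampler satisfying \eqref{eq:goal} makes $\Omega(I_\sigma/A)$ queries on every distribution, up to an additive logarithm (Theorem~\ref{thm:lb1}). In high dimension it also needs $\Omega((\ds+\log\frac1\delta)\log\frac1\delta/A)$ queries, even on a point mass (Theorem~\ref{thm:lb2}). So in the high-accuracy regime $\log(1/\delta)\asymp L$, the optimal dimension-free complexity is $\Theta(\ds L+L^2)$.

Our guarantee differs in form from that of \cite{CCDR} in two ways. First, our noise levels are random, so $\esc^2$ is an integral over levels, where they have its Riemann sum. Second, the failure probability of our query bound includes a term $O(\esc^2)$, whereas theirs does not depend on the estimates.

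\subsection{Related work}

\paragraph{High-accuracy sampling.}
For $\eta\in(0,1]$ and a logarithmic factor $\ell$, the sampler of \cite{Settle} uses $(\sqrt{\ds}+\eta\ds)\ell^6$ queries and amplifies score error by $\ell^3/\sqrt\eta$ in Hellinger distance. The same trade-off for data in a cube is proved in \cite{WZ}. An earlier high-accuracy ODE sampler \cite{GCS} needs stronger control of the score error. Rejection sampling is carried to path space in \cite{CCRZ}, and exact sampling of Gaussian tilts is studied in \cite{Tilt}.

Like \cite{CCDR}, we sample each backward kernel by rejection, and we borrow their use of curves of constant variance. The Poisson test is that of \cite{BPR}. Our proposal and the auxiliary variable that goes with it are different from those of FORS.

\paragraph{Information and adaptivity.}
Information and denoising-error quantities are known to control Euler discretizations \cite{RP,Wain}, at a cost polynomial in $1/\delta$. Restarting the diffusion from a posterior is a basic idea of stochastic localization \cite{Eldan,EM}. We choose step sizes with a sample-splitting confidence ball, as in \cite{RV}. The term $\sqrt d$ is the familiar limit on the squared radius of such a ball \cite{Li}.

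\paragraph{Lower bounds.}
Hidden codebooks come from \cite{XP}. Using many codebook sizes, with a cutoff on the likelihood ratio of each word, is due to \cite{Settle,WZ}, who prove worst-case bounds $\Omega(d/A)$. We apply this construction around an arbitrary distribution, using a martingale estimate of the score error, and across many spatial scales.

\subsection{Notation}
The symbols $\lesssim$, $O(\cdot)$, $C$ and $c$ refer to absolute constants, and $\widetilde O$ hides powers of $\log(2d\kappa/\delta)$. We write $|\cdot|$ for the Euclidean norm, $\varphi_t$ for the density of $\N(0,t\Id)$, and $\gamma=\varphi_1$. The map $\Clip_{[a,b]}$ is the projection onto $[a,b]$. Throughout, $\delta\in(0,1/2]$.

\section{Background on diffusion models}

Let $X\sim\pd$ with $\E|X|^2\le M^2$. Let $Y_t$ be $X$ plus an independent Brownian motion, so that $Y_t\sim p_t$. The variance-preserving process is a rescaling of this one. The denoiser and its error are
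\[
m_t(y):=\E[X\mid Y_t=y]=y+t\nabla\log p_t(y),\qquad \mmse(t):=\E|X-m_t(Y_t)|^2 .
\]
For $t<t'$ and $h=1-t/t'$,
\begin{equation}\label{eq:bridge}
Y_t\mid(X,Y_{t'})\ \sim\ \N\bigl((1-h)Y_{t'}+hX,\ ht\,\Id\bigr).
\end{equation}
The backward kernel $\rho(\cdot\mid Y_{t'})$ is the average of this law over the posterior of $X$.

\begin{definition}[Score error]
A query $(t,y)$, with $t\ge\sigma^2/2$, returns $\mathsf s_t(y)$ for a fixed jointly Borel function $\mathsf s$. Put $\wh m_t(y):=y+t\,\mathsf s_t(y)$ and
\[
\varepsilon_t^2:=\E|\mathsf s_t(Y_t)-\nabla\log p_t(Y_t)|^2,\qquad
\esc^2:=\int_{\sigma^2/2}^\infty\varepsilon_t^2\,dt .
\]
\end{definition}
Our main sampler only uses levels up to $e^{O(L)}\sigma^2$, and its guarantee holds with the integral cut off there.

\paragraph{Road map.}
Section~\ref{sec:sub} treats data in a known ball of radius $R$. It takes a backward step of relative length about $1/(R^2/t+L)$ with $O(1)$ queries. Section~\ref{sec:diff} reduces the general problem to this case: each time the noise level halves, one query locates a ball that contains almost all of the posterior.

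\section{Key subroutine: convex Gaussian tilts}\label{sec:sub}

\subsection{An envelope from one gradient}

Consider first a density proportional to $\gamma e^F$, with $F$ convex and $1$-Lipschitz. Its ratio to a Gaussian proposal can be unbounded. FORS shortens the step until the logarithm of the ratio is bounded outside an event of probability $\delta$, and this costs a factor $\log(1/\delta)$. We let the proposal follow the gradient instead.

Introduce an auxiliary vector $y$ and put $w=2x+2y$. Convexity gives $F(x)\le\frac12F(w)+\frac12F(-2y)$ and $F(w)\le F(4y)+2\ip{\nabla F(w)}{x-y}$. Therefore
\begin{equation}\label{eq:envelope}
F(x)-\tfrac12F(4y)-\tfrac12F(-2y)\le\ip{g}{x-y},\qquad g:=\nabla F(2x+2y).
\end{equation}
Tilting $\gamma\otimes\gamma$ by the left side gives a product measure whose $x$-marginal is the target. To realize the right side, draw Gaussian $(x,y)$ and replace it by $(x+g,y-g)$. This leaves $x+y$, and hence $g$, unchanged, and it multiplies the density by $\exp(\ip g{x-y}-|g|^2)$. Since $|g|\le1$, we obtain a rejection envelope that is valid everywhere.

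The gap in \eqref{eq:envelope} can be written as $\int_0^1V(r)\,dr$, where $V$ is a combination of directional derivatives that is nonnegative and nondecreasing. Its maximum $V(1)$ costs three gradients. We can therefore accept with probability $\exp(-\int V)$ by checking that a Poisson process has no point under the graph of $V$.

\subsection{One backward step with an inexact denoiser}

We now move from a noise level $s'$ to a level $s<s'$, with $h=1-s/s'$. Rescale space so that $s=1$. The function
\[
\Lambda(q):=\log\E\exp\bigl(\ip Xq-|X|^2/2\bigr)
\]
is convex, $\nabla\Lambda=m:=m_1$, and $p_1=e^\Lambda\gamma$. Put $z=\sqrt{1-h}\,Y_{s'}$. By Bayes' rule, the backward kernel is the law of $\sqrt{1-h}\,z+\sqrt h\,x$, where $x$ has density
\begin{equation}\label{eq:nu}
\nu(x)\propto\gamma(x)\exp\Lambda\bigl(\sqrt{1-h}\,z+\sqrt h\,x\bigr).
\end{equation}

The points in \eqref{eq:envelope} have the wrong variance. In high dimension they fall where an $L^2$ bound on the score says nothing. We correct this by adjusting the coefficient of $z$:
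\[
q(a,b):=\sqrt{1-h(a^2+b^2)}\;z+\sqrt h\,(ax+by).
\]
Define the curves $q_1(r)=q(1+r,2r)$ for $r\in[-1,1]$ and $q_2(r)=q(2-2r,2+2r)$ for $r\in[0,1]$. Given an estimate $\wh m$ of $m$, set
\[
\wh f_i(r):=\ip{\wh m(q_i(r))}{\dot q_i(r)},\qquad
\wh V(r):=\tfrac12\bigl[\wh f_1(r)-\wh f_1(-r)+\wh f_2(r)-\wh f_2(0)\bigr].
\]
Bending the segments disturbs monotonicity slightly, and the additive constants in Algorithm~\ref{alg:step} absorb this. Below, $c_0$ is a small absolute constant.

\begin{algorithm}[ht]
\caption{Backward step (in units with $s=1$)}\label{alg:step}
\begin{algorithmic}
\STATE \textbf{Input:} point $Y_{s'}$, step $h$, denoiser $\wh m$, parameter $L\ge1$. Set $z=\sqrt{1-h}\,Y_{s'}$.
\FOR{$\lceil L/c_0\rceil$ trials}
\STATE Draw independent $x,y\sim\gamma$. Set $g=\sqrt h\,\wh m(q(2,2))$ and $(x,y)\leftarrow(x+g,y-g)$.
\STATE Set $B=\Clip_{[0,2L+2]}(\wh V(1)+4)$.
\STATE Draw $J\sim\mathsf{Poisson}(B)$ and independent uniform points $(r_i,u_i)\in[0,1]\times[0,B]$, $i\le J$.
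\STATE If $u_i>\wh V(r_i)+2$ for all $i$, then return $q(1,0)$ with probability $e^{|g|^2-1}$.
\ENDFOR
\STATE Return $q(1,0)$ with a fresh $x\sim\gamma$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:step}
Suppose that $h(R^2/s+L)\le c_0$ and that $|\wh m|\le R$ everywhere. Let $\wh\rho$ be the kernel of Algorithm~\ref{alg:step} and $Q$ its number of queries. There is a set of \emph{tame} inputs, depending only on $\wh m$ and the parameters, with the following properties.
\begin{enumerate}
\item[(a)] Every input has $\E Q\lesssim L^2$. A tame input has $\E e^{Q/C}\le2$.
\item[(b)] If $|X|\le R$ almost surely, then
\[
\E\KL{\rho(\cdot\mid Y_{s'})}{\wh\rho(\cdot\mid Y_{s'})}+\PP(Y_{s'}\text{ is not tame})
\lesssim\frac hs\,\E|\wh m(Y_s)-m_s(Y_s)|^2+e^{-15L}.
\]
\item[(c)] If $X$ is any fixed point of $\R^d$, then $\E\KL{\rho(\cdot\mid Y_{s'})}{\wh\rho(\cdot\mid Y_{s'})}\lesssim1+h|X|^2/s$.
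\end{enumerate}
\end{theorem}

The step condition involves the sum $R^2/s+L$. The corresponding condition in \cite{CCDR} involves the product $(R^2/s+L)L$. The proof is in Appendix~\ref{app:step}.

\section{Diffusion sampling}\label{sec:diff}

\subsection{Intrinsic dimension and mutual information}

Let $\mathcal N(r)$ be the $r$-covering number of the support of $\pd$. The intrinsic dimension of \cite{CCDR} is $1\vee\inf_{r\ge0}\{\log\mathcal N(r)+r^2/\sigma^2\}\wedge d$. We let $\ds\le d$ be any known upper bound on it; $\ds=d$ is always allowed.

The I-MMSE identity \cite{GSV} states that
\begin{equation}\label{eq:immse}
I_\sigma=\frac12\int_{\sigma^2}^\infty\frac{\mmse(t)}{t^2}\,dt .
\end{equation}
Gaussians maximize entropy for a given covariance. Together with the chain rule, this gives
\[
I_\sigma\le\tfrac12\log\det\Bigl(\Id+\frac{\operatorname{Cov}X}{\sigma^2}\Bigr)\le\frac d2\log\Bigl(1+\frac{M^2}{d\sigma^2}\Bigr),
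\qquad I_\sigma\le H(X')+\frac{\E|X-X'|^2}{2\sigma^2}
\]
for every quantization $X'$ of $X$, with Shannon entropy $H(X')$. Hence $I_\sigma\le\ds$ whenever $\ds<d$, and $I_\sigma\lesssim\ds L$ in all cases.

\begin{example}
Data on $\{0,\dots,255\}^d$ have $I_\sigma\le d\log256$ for every $\sigma$. Data whose $i$th covariance eigenvalue is at most $i^{-2}$ have $I_\sigma\le\pi/(2\sigma)$, although $\ds=d$ if their support is unbounded.
\end{example}

\subsection{Algorithm}

The sampler runs in stages, each of which halves the noise level. Suppose that we hold $Y_T$. We first add noise to obtain $u=Y_\tau$ for some $\tau\ge2T$. For $t<\tau$ and a center $\wh x$, define the local coordinates
\[
s(t):=\frac{t\tau}{\tau-t},\qquad \Phi_t(y):=\frac{\tau y-tu}{\tau-t}-\wh x .
\]
The time-change representation of the Brownian bridge shows that
\begin{equation}\label{eq:local}
\Phi_t(Y_t)=X-\wh x+\widetilde B_{s(t)},
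\end{equation}
where $\widetilde B$ is a Brownian motion independent of $(X,u)$. Given $u$ and $\wh x$, this is a new forward process whose data distribution is the recentered posterior. Its denoiser at level $s(t)$ is $m_t\circ\Phi_t^{-1}-\wh x$.

To locate the posterior, split $u$ into two observations $u\pm\sqrt\tau G$ with independent noises. We denoise one of them to get $\wh x$, and use the other to estimate $|X-\wh x|^2$. In Algorithm~\ref{alg:main}, $C_0$ and $C_1$ are large absolute constants, and all draws are independent.

\begin{algorithm}[ht]
\caption{Adaptive backward diffusion}\label{alg:main}
\begin{algorithmic}
\STATE Set $K=\lceil20L\rceil$ and draw $Y\sim\N(0,2^K\sigma^2\Id)$.
\FOR{$T=2^K\sigma^2,\,2^{K-1}\sigma^2,\dots,\,2\sigma^2$}
\STATE Draw $\tau\sim\mathsf{Unif}[2T,3T]$, $U\sim\mathsf{Unif}[0,1]$ and $G_0,G\sim\gamma$. Set $u=Y+\sqrt{\tau-T}\,G_0$.
\STATE Set $\wh x=\wh m_{2\tau}(u+\sqrt\tau G)$ and $S=|u-\sqrt\tau G-\wh x|^2-2\tau d$.
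\STATE Set $D=C_0\bigl(L+\min\{\ds,\ S_+/T+\sqrt{dL}\}\bigr)$, $R=\sqrt{DT}$ and $N=\lceil C_1D\rceil$.
\STATE Set $t_0=T$, $t_j=T\bigl(1-\frac{j-U}{2N}\bigr)$ for $1\le j\le N+1$, and $\widetilde Y=\Phi_T(Y)$.
\FOR{$j=1,\dots,N+1$}
\STATE Move $\widetilde Y$ from level $s(t_{j-1})$ to $s(t_j)$ by Algorithm~\ref{alg:step}. As denoiser, use $\wh m_{t_j}\circ\Phi_{t_j}^{-1}-\wh x$ projected onto the ball of radius $R$ about $0$.
\ENDFOR
\STATE Add $\N(0,[s(T/2)-s(t_{N+1})]\Id)$ noise to $\widetilde Y$, and set $Y=\Phi_{T/2}^{-1}(\widetilde Y)$.
\ENDFOR
\STATE \textbf{Output:} $Y$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that $\E|X|^2\le M^2$, and let the score estimates be arbitrary. Let $\wh p$ be the output law of Algorithm~\ref{alg:main}, $Q$ its number of queries, and $Q_\star$ as in \eqref{eq:new}.
\begin{enumerate}
\item[(a)] $\KL{p_{\sigma^2}}{\wh p}\lesssim\delta^2+\esc^2$.
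\item[(b)] There is an event $\mathcal G$ with $\PP(\mathcal G^c)\lesssim\delta^2+\esc^2$ such that $\E[Q\one_{\mathcal G}]\lesssim Q_\star$, and $Q\lesssim\ds L+L^2$ on $\mathcal G$.
\item[(c)] $\E Q\lesssim Q_\star+\esc^2(\ds+L)L^3$. In particular, $\E Q\lesssim Q_\star$ for exact scores.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The reason for the bound is that a stage costs about $\mmse(6T)/T$ plus lower-order terms, and by \eqref{eq:immse} these costs add up to $O(I_\sigma)$.

To approximate $\pd$ itself, take $\sigma^2=\delta^2/d$, so that $W_2(\pd,p_{\sigma^2})\le\delta$. By Pinsker's inequality, the bounded Lipschitz distance from $\wh p$ to $\pd$ is then $O(\delta+\esc)$. By part (b), this remains true if we abort runs that exceed a fixed budget of order
\[
\boxed{\ds\log\frac{d(1+M)}\delta+\log^2\frac{d(1+M)}\delta}\,.
\]

\subsection{A refinement for exact scores}

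The reduction to a ball can be combined with other samplers. Using that of \cite{Settle} inside each stage gives the following.

\begin{proposition}\label{prop:exact}
Given exact scores and $\E|X|^2\le M^2$, one can sample from $p_{\sigma^2}$ with total variation error $O(\delta)$ using $O\bigl((\sqrt{I_\sigma}+d^{1/4})\log^8(2d\kappa/\delta)\bigr)$ queries in expectation, without knowing $I_\sigma$.
\end{proposition}

\section{Lower bounds}\label{sec:lower}

Let $A\ge1$. Call a randomized adaptive sampler \emph{$(\delta,A)$-accurate} on a class $\mathcal C$ if it halts almost surely and satisfies \eqref{eq:goal} for every data distribution in $\mathcal C$ and every score estimate.

\begin{theorem}[Every instance]\label{thm:lb1}
Let $\mu_0$ be any distribution with second moment at most $M^2/2$. Let $\mathcal C$ consist of the distributions with the same support as $\mu_0$ and second moment at most $M^2$. Suppose that $\delta\le(4Ad\kappa)^{-3}$. Then any $(\delta,A)$-accurate sampler on $\mathcal C$, run on the exact scores of $\mu_0$, satisfies
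\[
I_\sigma(\mu_0)\lesssim A\,(1+\E Q)+\log(2d\kappa).
\]
\end{theorem}

Thus, at this accuracy and among samplers with $A=O(1)$, Algorithm~\ref{alg:main} is optimal up to a constant on each such instance with $I_\sigma\ge C(\sqrt d\,L^{3/2}+L^2)$. This holds even against samplers that know the support.

\begin{theorem}[The additive terms]\label{thm:lb2}
Let $d\ge2$, $M\ge\sigma$ and $C_A\log(2\ds)\le\log(1/\delta)\le c\sqrt{d/\log d}$, where $C_A$ depends only on $A$. Let $\mathcal C$ consist of the distributions supported on at most $e^{\ds}$ points with second moment at most $M^2$. Then any $(\delta,A)$-accurate sampler on $\mathcal C$, run on the exact scores of the point mass at $0$, satisfies
\[
A\,(1+\E Q)\gtrsim\min\bigl\{\ds+\log(1/\delta),\ \sqrt{d/\log d}\,\bigr\}\,\log(1/\delta).
\]
\end{theorem}

Suppose in addition that $\log(1/\delta)\asymp L$. Then the last two terms of $Q_\star$ are optimal up to a constant if $\ds\le\sqrt{d/\log d}$, and up to a factor $O(\sqrt{L\log d})$ otherwise. Both theorems are proved in Appendix~\ref{app:lower}.

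\section{Conclusion}

With constant amplification of score error, the cost of high-accuracy diffusion sampling is the mutual information, plus an overhead for ruling out hidden mass at every scale. We have not closed the logarithmic gap in this overhead when $\ds$ exceeds $\sqrt{d/\log d}$. We also leave open whether the bound $I_\sigma/A$ can be attained for large $A$ under $L^2$ score error.

\appendix

\section{Technical tools}

\begin{lemma}\label{lem:change}
Let $P,\wh P$ have densities $p,\wh p$, let $\Delta=\KL P{\wh P}$, and let $0\le f\le F$. Then $\E_{\wh P}f\le2\E_Pf+2F\Delta$ and $\E_Pf\le2\E_{\wh P}f+2F\Delta$. Also $\wh P(\wh p>4p)\le4\Delta$.
\end{lemma}
\begin{proof}
The function $k=(\sqrt p-\sqrt{\wh p})^2$ has integral at most $\Delta$. We have $\wh p\le2p+2k$ and $p\le2\wh p+2k$, and $\wh p\le4k$ wherever $\wh p>4p$.
\end{proof}

\begin{lemma}\label{lem:Lambda}
Suppose that $|X|\le R$, and put $\Xi(q)=\max\{|\ip{m(q)}q|,|\ip{m(0)}q|\}$.
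\begin{enumerate}
\item[(a)] For $k\ge1$, $q\in\R^d$ and $G\sim\N(0,\eta\Id)$, we have $\E e^{k|\Lambda(q+G)-\Lambda(q)|}\le2e^{k^2\eta R^2/2}$.
\item[(b)] For $\theta\in[0,1]$, we have $|\Lambda(\theta q)-\Lambda(q)|\le(1-\theta)\Xi(q)$. Moreover $\E_{p_1}e^{\Xi}\le4e^{3R^2/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\E_q$ denote expectation over $X$ given $Y_1=q$. By Jensen's inequality,
$e^{\pm k(\Lambda(q+G)-\Lambda(q))}=(\E_qe^{\ip XG})^{\pm k}\le\E_qe^{\pm k\ip XG}$.
Integrating over $G$ gives (a). By convexity, the derivative of $\theta\mapsto\Lambda(\theta q)$ lies between $\ip{m(0)}q$ and $\ip{m(q)}q$. Finally, $\E e^{\pm\ip{m(Y_1)}{Y_1}}\le\E e^{\pm\ip X{Y_1}}\le e^{3R^2/2}$, and $\E e^{\pm\ip{m(0)}{Y_1}}$ obeys the same bound.
\end{proof}

\begin{lemma}[{\cite[Appendix E.2]{CCDR}}]\label{lem:intrinsic}
For $t\ge\sigma^2$, we have $\E\exp\bigl(|X-m_t(Y_t)|^2/(160t)\bigr)\le4e^{\ds}$.
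\end{lemma}

\section{Proofs for Section~\ref{sec:sub}}\label{app:step}

We take $s=1$ and $c_0\le1/128$. Write $\Gamma=\gamma\otimes\gamma$. A \emph{location} is a pair $(i,r)$ specifying a point on one of the two curves. Let $\varpi$ be the probability measure on locations proportional to Lebesgue measure on both parameter intervals plus unit masses at their four endpoints.

At a location, write $q=nz+\sqrt h\,v$, where $v=ax+by$ and $n=\sqrt{1-h(a^2+b^2)}$. Dots denote derivatives in $r$. On both curves, $a^2+b^2$ and its derivative are at most $16$ in absolute value, so $|\dot n|\le16h$. This gives the following fact.
\begin{quote}
$(*)$ As a linear combination of $(z,x,y)$, the point $q$ has a coefficient vector of norm one. The coefficient vector of $\dot q$ is orthogonal to it and has norm at most $4\sqrt h$.
\end{quote}

\subsection{The output law}

Fix $z$. The vector $g$ depends only on $x+y$, and $|g|\le1$. The proposal translates $x-y$ with $x+y$ fixed, so its density is $\Gamma\exp(\ip g{x-y}-|g|^2)$. Since $\dot n=0$ at the start of the second curve, $\ip g{x-y}=-\frac12\wh f_2(0)$. The Poisson test passes with probability $\exp(-\int_0^1\Clip_{[0,B]}(\wh V+2)\,dr)$. Hence one trial accepts $(x,y)$ with sub-probability density $e^{\wh W-3}\,\Gamma$, where
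\[
\wh W=-\tfrac12\wh f_2(0)+2-\int_0^1\Clip_{[0,B]}\bigl(\wh V(r)+2\bigr)\,dr .
\]
Let $\wh\Pi\propto e^{\wh W}\Gamma$. The returned $x$ has law
\begin{equation}\label{eq:nuhat}
\wh\nu=(1-\mathsf p)\,\wh\Pi_x+\mathsf p\,\gamma,
\end{equation}
where $\wh\Pi_x$ is the $x$-marginal and $\mathsf p$ is the probability that all trials fail. Let $H$ be the sum of $|\wh f_i(r)|$ over the four endpoints. Then
\begin{equation}\label{eq:H}
B\le4+H/2,\qquad\wh W\ge-H-2,\qquad\E_\Gamma e^{\wh W}\le e^3 .
\end{equation}

\subsection{The error in the weights}

In this subsection $|X|\le R$. Define $f_i$ and $V$ like $\wh f_i$ and $\wh V$, with $m$ in place of $\wh m$. Put
\[
\Psi(y)=\tfrac12\Lambda(q(0,4))+\tfrac12\Lambda(q(0,-2)),\qquad W=\Lambda(q(1,0))-\Psi(y),\qquad\Pi\propto e^W\Gamma .
\]
Then $\Pi$ is a product measure with $x$-marginal \eqref{eq:nu}. Since $f_i$ is the derivative of $\Lambda\circ q_i$, integration gives
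\begin{equation}\label{eq:W}
W=-\tfrac12f_2(0)-\int_0^1V(r)\,dr .
\end{equation}
At each location, define
\[
\zeta=h\ip{m(q)}z,\qquad \mathsf e=|\wh f-f|+(|\zeta|-\tfrac1{64})_++(|f|-L)_+ .
\]

\begin{lemma}\label{lem:det}
There is an absolute constant $C_2$ with $|\wh W-W|\le C_2\int\mathsf e\,d\varpi$.
\end{lemma}
\begin{proof}
Take $r<r'$ on one curve. Monotonicity of $m$ gives $\ip{m(q(r'))-m(q(r))}{q(r')-q(r)}\ge0$. Divide by $r'-r$, and use that $\dot v$ is constant and $|\dot n|\le16h$. This gives
\[
\ip{m(q(r'))-m(q(r))}{\sqrt h\,\dot v}\ge-16\bigl(|\zeta(r)|+|\zeta(r')|\bigr).
\]
Since
\begin{equation}\label{eq:f}
f=\ip{m(q)}{\sqrt h\,\dot v}+(\dot n/h)\,\zeta,
\end{equation}
it follows that $f(r')-f(r)\ge-1-32(\mathsf e(r)+\mathsf e(r'))$.

Let $E(r)$ be the sum of $\mathsf e$ over $(1,r)$, $(1,-r)$, $(2,r)$ and the four endpoints. We obtain
\[
V(r)\ge-1-CE(r),\qquad V(r)\le V(1)+\tfrac32+CE(r),\qquad V(r)\le2L+CE(r).
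\]
So $V(r)+2$ is within $CE(r)$ of the interval $[0,B']$, where $B'=\Clip_{[0,2L+2]}(V(1)+4)$. Also $|B-B'|+|\wh V(r)-V(r)|\le CE(r)$. Therefore $|\Clip_{[0,B]}(\wh V(r)+2)-V(r)-2|\le CE(r)$. Integrate over $r$ and use \eqref{eq:W}.
\end{proof}

Let $\psi(u)=e^u-1-u$, and write $\mathcal E=h\,\E_{p_1}|\wh m-m|^2+e^{-15L}$.

\begin{lemma}\label{lem:avg}
Let $k=\max\{C_2,256\}$ and $z=\sqrt{1-h}\,Y_{s'}$. If $c_0$ is small enough, then at every location
\[
\E_z\E_\Pi\psi(k\mathsf e)+\E_z\E_\Gamma\psi(k\mathsf e)\lesssim\mathcal E .
\]
\end{lemma}
\begin{proof}
\emph{Change of measure.} Let $q$ be the point at the given location. Introduce two further vectors $x',y'$. Let $\PP^0$ have density $e^{\Lambda(q)}$ with respect to the standard Gaussian law of $(z,x,y,x',y')$. By $(*)$, this is a probability measure under which $q\sim p_1$. Any linear combination with coefficient vector orthogonal to that of $q$ is a centered Gaussian independent of $q$.

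The true law of $z$ is that of $\sqrt{1-h}\,X$ plus a standard Gaussian. Its density with respect to $\gamma$ is $\E_{x'}e^{\Lambda(q')}$, where $q'=\sqrt{1-h}\,z+\sqrt h\,x'$. So the two laws of $(z,x,y)$ in the statement have densities with respect to $\PP^0$ equal to
\[
\frac{e^{\Lambda(q(1,0))-\Lambda(q)-\Psi(y)}}{\E_{y'}e^{-\Psi(y')}}
\le\E_{y'}e^{\Lambda(q(1,0))-\Lambda(q)-\Psi(y)+\Psi(y')}
\qquad\text{and}\qquad \E_{x'}e^{\Lambda(q')-\Lambda(q)} .
\]
Let $\Upsilon$ be the sum of $|\Lambda(\bar q)-\Lambda(q)|$ over six points $\bar q$: the points $q'$ and $q(1,0)$, and the four points in $\Psi(y)$ and $\Psi(y')$. Each of the two expectations is then at most $\E^0[e^\Upsilon\psi(k\mathsf e)]$.

Each $\bar q$ has a unit coefficient vector, whose inner product $\theta$ with that of $q$ is at least $1-32h$. Thus $\bar q=\theta q+\sqrt{1-\theta^2}\,G$, with $G\sim\gamma$ independent of $q$. Lemma~\ref{lem:Lambda}, $hR^2\le1$ and H\"older's inequality give
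\begin{equation}\label{eq:ups}
\E^0[e^{2\Upsilon}\mid q]\lesssim e^{Ch\Xi(q)} .
\end{equation}

\emph{The error given $q$.} Under $\PP^0$, the vector $\dot q$ is independent of $q$, and $z=nq+\sqrt{1-n^2}\,G$ with $G\sim\gamma$ independent of $q$. Recall that $4\sqrt h\,R\le1$. Hence there are variables $N_1,N_2,N_3$, each standard normal given $q$, with
\[
|\wh f-f|\le4\sqrt h\,|\wh m(q)-m(q)|\,|N_1|,\qquad|f|\le|N_2|,\qquad|\zeta|\le h\Xi(q)+h|N_3| .
\]
The coefficient of $|N_1|$ is at most $2$. If $h\Xi(q)\le1/128$, then $(|\zeta|-\frac1{64})_+\le(|N_3|-L)_+$, because $hL\le1/128$. Use convexity of $\psi$, the bound $\psi(u)\le u^2e^u$ for $u\ge0$, and Gaussian tails. In this case they give
\[
\E^0[\psi(k\mathsf e)^2\mid q]^{1/2}\lesssim h|\wh m(q)-m(q)|^2+e^{-15L}.
\]
For every $q$, the left side is $\lesssim e^{Ch\Xi(q)}$. By \eqref{eq:ups} and the conditional Cauchy--Schwarz inequality,
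\[
\E^0[e^\Upsilon\psi(k\mathsf e)]\lesssim\mathcal E+\E_{p_1}\bigl[e^{Ch\Xi}\,\one\{h\Xi>1/128\}\bigr].
\]
By Lemma~\ref{lem:Lambda}(b), the last term is at most $4\exp(3R^2/2-(1/h-C)/128)$. This is $\lesssim e^{-15L}$ because $1/h\ge(R^2+L)/c_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:step}}

Call an input tame if $\E_\Gamma e^{2H}\le C_3$, for an absolute constant $C_3$ fixed below. It will not depend on $c_0$.

\emph{Part (a).} A trial uses at most $3+3J$ queries, and $\E J\le2L+2$. This gives the first claim. For a tame input, \eqref{eq:H} and Jensen's inequality show that a trial accepts with probability at least $e^{-5}C_3^{-1/2}$. In particular $\mathsf p\le e^{-15L}$ if $c_0$ is small.

The density of the proposal with respect to $\Gamma$ has second moment $\E_\Gamma e^{2|g|^2}\le e^2$. Hence $\E2^J=\E e^B\le e\,(\E_\Gamma e^{2B})^{1/2}\lesssim1$. Let $Q_1$ be the cost of one trial. By Cauchy--Schwarz,
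\[
\E e^{\lambda Q}\le\sum_{j\ge1}\PP(\text{exactly $j$ trials})^{1/2}\,(\E e^{2\lambda Q_1})^{j/2}\lesssim1
\]
for a small absolute $\lambda>0$. Decreasing $\lambda$ makes the left side at most $2$.

\emph{Part (b).} By \eqref{eq:f}, $|\wh f|\le|\ip{m(q)}{\sqrt h\,\dot v}|+1+16\mathsf e$. By convexity, the first term is at most $\max_\pm|\Lambda(q\pm\sqrt h\,\dot v)-\Lambda(q)|$. Under $\Gamma$, each of these three points is $nz$ plus a centered Gaussian of variance $O(h)$. Lemma~\ref{lem:Lambda}(a) therefore bounds each fixed exponential moment of this term, uniformly in $z$. Since $e^u\le2+2\psi(u)$,
\[
\E_\Gamma e^{2H}\le C\Bigl(1+\sum_{\text{endpoints}}\E_\Gamma\psi(256\,\mathsf e)\Bigr).
\]
Take $C_3=2C$. Markov's inequality and Lemma~\ref{lem:avg} give $\PP(\text{not tame})\lesssim\mathcal E$, and hence $\E\mathsf p\lesssim\mathcal E$.

Put $\Delta=\wh W-W$. By Lemma~\ref{lem:det} and Jensen's inequality,
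\[
\KL\Pi{\wh\Pi}=\log\E_\Pi e^\Delta-\E_\Pi\Delta\le\E_\Pi\psi(|\Delta|)\le\int\E_\Pi\psi(C_2\mathsf e)\,d\varpi .
\]
By \eqref{eq:bridge}, $\nu$ is a mixture of the laws $\N(\sqrt hX,\Id)$, so $\KL\nu\gamma\le hR^2/2\le1$. By \eqref{eq:nuhat}, convexity and data processing, $\KL\nu{\wh\nu}\le\KL\Pi{\wh\Pi}+\mathsf p$. Now apply Lemma~\ref{lem:avg}.

\emph{Part (c).} Here $\nu=\N(\sqrt hX,\Id)$ and $\KL\nu\gamma=h|X|^2/2$. By \eqref{eq:H},
\[
\KL{\nu\otimes\gamma}{\wh\Pi}\le h|X|^2/2+\E_{\nu\otimes\gamma}H+5 .
\]
After averaging over the input, $z,x,y$ are independent Gaussians with identity covariance and means $\sqrt{1-h}\,X$, $\sqrt hX$ and $0$. By $(*)$, $\dot q$ is independent of $q$, with mean $O(h)X$ and variance at most $16h$ per coordinate. Thus $\E|\wh f|\lesssim hR|X|+\sqrt hR\lesssim1+h|X|^2$. Convexity and \eqref{eq:nuhat} finish the proof. \qed

\section{Proofs for Section~\ref{sec:diff}}\label{app:main}

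\subsection{Single-stage analysis}

Consider a stage whose input has law $p_T$. Realize the input as $Y_T$ and $u$ as $Y_\tau$, on one forward path. Put $\cA=(\tau,u,G,U)$. This determines $\wh x$, $D$, $N$ and the grid, and it is independent of $\widetilde B$ in \eqref{eq:local}. Write
\[
r^2=\frac{|X-\wh x|^2}T,\qquad\mathcal T=\E[r^2\one\{r^2>D\}],\qquad\mathcal E_T=\int_{T/4}^{6T}\varepsilon_t^2\,dt .
\]

\begin{lemma}\label{lem:radius}
If $C_0$ is large enough, then
\[
\mathcal T\lesssim\mathcal E_T+e^{-15L},\qquad
\E D\lesssim\frac{\mmse(6T)}T+\min\{\ds,\sqrt{dL}\}+L+\mathcal E_T .
\]
\end{lemma}
\begin{proof}
We have $u\pm\sqrt\tau G=X+\sqrt{2\tau}\,Z_\pm$, where $Z_+,Z_-$ are standard Gaussians, independent of each other and of $(X,\tau)$. Let $x^\star=m_{2\tau}(u+\sqrt\tau G)$, $r_0^2=|X-x^\star|^2/T$ and $r_1^2=|\wh x-x^\star|^2/T$. Then $r\le r_0+r_1$. Since $2\tau$ is uniform on $[4T,6T]$ and $\mmse$ is nondecreasing, we have $\E r_1^2\lesssim\mathcal E_T$ and $\E r_0^2\le\mmse(6T)/T$. By Lemma~\ref{lem:intrinsic}, $\E e^{r_0^2/960}\le4e^{\ds}$.

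The vector $Z_-$ is independent of $(X,\wh x,\tau)$, and
\[
S=|X-\wh x|^2+2\sqrt{2\tau}\,\ip{X-\wh x}{Z_-}+2\tau(|Z_-|^2-d).
\]
Hence $\E S_+/T\lesssim\E r^2+\sqrt d$. This gives the bound on $\E D$ when $\ds>\sqrt{dL}$. Otherwise $D=C_0(L+\ds)$ and the bound is immediate.

Now use the Gaussian tail bound and $\PP(|Z_-|^2<d-2\sqrt{d\lambda})\le e^{-\lambda}$. With probability at least $1-2e^{-\lambda}$,
\[
S/T\ge r^2-2r\sqrt{12\lambda}-12\sqrt{d\lambda}\ge r^2/2-24\lambda-12\sqrt{d\lambda}.
\]
Take $\lambda=32L$. For large $C_0$, outside an event $F$ of probability $O(e^{-32L})$, we have both
\[
r^2\le C_0(L+S_+/T+\sqrt{dL})\qquad\text{and}\qquad4r_0^2\le C_0(L+\ds).
\]
Outside $F$, the inequality $r^2>D$ therefore forces $r>2r_0$, and so $r\le2r_1$. It follows that
\[
\mathcal T\lesssim\E r_1^2+\E[r_0^2\one_F]\lesssim\mathcal E_T+(\E r_0^4)^{1/2}e^{-16L}.
\]
Finally $(\E r_0^4)^{1/2}\lesssim\ds\le e^L$.
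\end{proof}

The \emph{ideal stage} replaces each call of Algorithm~\ref{alg:step} by the true backward kernel $\rho_j$ of the process \eqref{eq:local} given $\cA$. Its states can be realized as $\Phi_{t_j}(Y_{t_j})$. The final noise is added in local coordinates, so given $\cA$ the output has the conditional law of $Y_{T/2}$. Thus the ideal stage maps $p_T$ to $p_{T/2}$.

\begin{lemma}\label{lem:stage}
Let $\wh\rho_j$ be the kernel used by the algorithm at step $j$. Evaluating both kernels along the ideal stage,
\[
\E\sum_{j=1}^{N+1}\bigl[\KL{\rho_j}{\wh\rho_j}+\one\{\text{input $j$ is not tame}\}\bigr]\lesssim\mathcal E_T+(\ds+L)e^{-15L}.
\]
\end{lemma}
\begin{proof}
At step $j$, put $t=t_j$, $t'=t_{j-1}$ and $s=s(t)$. Then $t\ge T/4$, $t'\ge T/2$ and $t\le s\le2t$. Hence
\[
h=s\Bigl(\frac1t-\frac1{t'}\Bigr)\le\frac2N,\qquad\frac hs\le\frac8{NT},\qquad h\Bigl(\frac{R^2}s+L\Bigr)\le\frac{10}{C_1}.
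\]
So Theorem~\ref{thm:step} applies once $C_1\ge10/c_0$.

Condition on $\cA$, and let $\iota=\one\{r^2\le D\}$. By convexity, the expected divergence can only increase if we further condition the true kernel on $\iota$, and also on $X$ when $\iota=0$. Let $m^\circ=\E[X\mid Y_t,\cA,\iota=1]$, with $m^\circ=\wh x$ if $\PP(\iota=1\mid\cA)=0$. This point lies in the ball of radius $R$ about $\wh x$, so projecting the estimate onto that ball does not increase its distance from $m^\circ$.

Apply Theorem~\ref{thm:step}(b) on $\{\iota=1\}$ and (c) on $\{\iota=0\}$. The conditional expectation of the $j$th summand is at most a constant times
\begin{equation}\label{eq:summand}
\frac1{NT}\,\E\bigl[|\wh m_t(Y_t)-m^\circ|^2\mid\cA\bigr]+e^{-15L}+\E\bigl[(1-\iota)(1+r^2/N)\mid\cA\bigr].
\end{equation}
By the Markov property, $m_t(Y_t)=\E[X\mid Y_t,\cA]$. Thus $m_t(Y_t)-m^\circ=\E[(1-\iota)(X-m^\circ)\mid Y_t,\cA]$. On $\{\iota=0\}$ we have $|X-m^\circ|\le2|X-\wh x|$, so
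\begin{equation}\label{eq:trunc}
\E\bigl[|m_t(Y_t)-m^\circ|^2\mid\cA\bigr]\le4T\,\E[(1-\iota)r^2\mid\cA].
\end{equation}
On $\{\iota=0\}$ we also have $N\lesssim r^2$, and $N\lesssim\ds+L$ always. Summing \eqref{eq:summand} over $j$ and averaging over $\cA$ therefore gives at most a constant times
\[
\E\Bigl[\frac1{NT}\sum_{j=1}^{N+1}|\wh m_{t_j}(Y_{t_j})-m_{t_j}(Y_{t_j})|^2\Bigr]+\mathcal T+(\ds+L)e^{-15L}.
\]
The shift $U$ is independent of $N$ and of the forward path. Given these, the $t_j$ are uniform on consecutive intervals of length $T/(2N)$ inside $[T/4,T]$. So the first term is at most $2T^{-2}\int_{T/4}^Tt^2\varepsilon_t^2\,dt\le2\mathcal E_T$. Lemma~\ref{lem:radius} bounds the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

A trajectory records the initial point, the variables $\cA$, the output of every step, and the output of every stage. Let $\wh P$ be its law under the algorithm. Let $P$ be its law when we start from $p_{2^K\sigma^2}$ and use ideal stages. The final point under $P$ has law $p_{\sigma^2}$.

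The initial divergence is at most $M^2/(2^{K+1}\sigma^2)\le e^{-10L}$. Each level belongs to $O(1)$ of the intervals $[T/4,6T]$. The chain rule and Lemma~\ref{lem:stage} give
\begin{equation}\label{eq:total}
\KL P{\wh P}+\E_Pn_{\rm bad}\lesssim\esc^2+e^{-10L},
\end{equation}
where $n_{\rm bad}$ counts the steps whose input is not tame. Data processing proves (a).

Let $n$ be the total number of steps, so that $L\le n\lesssim(\ds+L)L$. We have $\mmse(6T)/T\le12\int_{6T}^{12T}\mmse(t)\,t^{-2}dt$. Lemma~\ref{lem:radius} and \eqref{eq:immse} therefore give
\begin{equation}\label{eq:steps}
\E_Pn\lesssim Q_\star+\esc^2 .
\end{equation}

For (b), we may assume $\esc\le1$, since otherwise $\mathcal G=\emptyset$ will do. Let $Q_j$ be the cost of the $j$th step of the run. By Theorem~\ref{thm:step}(a), the running product of $e^{Q_j/C}/2$ over tame steps is a supermartingale. So the tame steps cost at most $C(n+10L)$ in total, with probability at least $1-e^{-10L}$.

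Let $\mathcal G$ be the event that this bound holds, that $n_{\rm bad}=0$, and that the density of the trajectory under $\wh P$ is at most four times its density under $P$. By Lemma~\ref{lem:change} and \eqref{eq:total}, $\PP(\mathcal G^c)\lesssim\esc^2+e^{-10L}$. On $\mathcal G$ we have $Q\lesssim n$, including the $K$ queries for the centers. Hence $\E[Q\one_{\mathcal G}]\lesssim\E_Pn\lesssim Q_\star$.

For (c), Theorem~\ref{thm:step}(a) gives $\E Q\lesssim\E_{\wh P}[n+L^2n_{\rm bad}]$. The integrand is at most $C(\ds+L)L^3$. Apply Lemma~\ref{lem:change}, \eqref{eq:total} and \eqref{eq:steps}. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}

We use \cite[Theorem 1.1]{Settle}, which states the following. Let $\pi$ have second moment at most $d$. Let $\varsigma,\epsilon\in(0,1)$ and $\eta\in(0,1]$, and let $k\le d$ be a known bound on the intrinsic dimension of $\pi$ at noise variance $\varsigma$. Put $\ell=C\log(2d/(\eta\varsigma\epsilon))$. Then $(\sqrt k+\eta k)\ell^6$ queries suffice to sample from $\pi*\N(0,\varsigma\Id)$ with total variation error at most $\epsilon+\ell^3\bar\varepsilon/\sqrt\eta$, where $\bar\varepsilon^2=\sup_{t\ge\varsigma}t\varepsilon_t^2$.

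Run Algorithm~\ref{alg:main} with $\ds=d$, but in each stage produce $\widetilde Y$ at level $s(T/2)$ by one call to this sampler. Take $\pi$ to be the law of $(X-\wh x)/R$ given $\cA$ and $\iota=1$, which lives in the unit ball. Take
\[
\varsigma=s(T/2)/R^2\in[1/(2D),\,2/(3D)],\quad k=\min\{d,2D\},\quad\eta=D^{-1/2},\quad\epsilon=e^{-10L}.
\]
Then $\ell\lesssim L$. As estimates, supply the rescaled exact scores of the process \eqref{eq:local} given $\cA$, and multiply the output by $R$.

Inequality \eqref{eq:trunc} holds for every $t<\tau$, so $\PP(\iota=1\mid\cA)\,\bar\varepsilon^2\le8\,\E[(1-\iota)r^2\mid\cA]$. By Lemma~\ref{lem:radius}, a stage started from $p_T$ thus has expected total variation error at most a constant times
\[
\PP(\iota=0)+\epsilon+L^3(d+L)^{1/4}\sqrt{\mathcal T}\lesssim e^{-6L}.
\]
The whole run can therefore be coupled to the ideal run with failure probability $O(e^{-5L})$. A stage costs $O(L^6\sqrt D)$ and $D\lesssim d+L$, so failures add $O(1)$ to the expected cost. By Cauchy--Schwarz and Lemma~\ref{lem:radius}, the ideal run has expected cost $\lesssim L^6\sqrt{KQ_\star}\lesssim L^8(\sqrt{I_\sigma}+d^{1/4})$. \qed

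\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Planting a codebook}

Let $\mu_0$ be a base distribution with noisy densities $p^0_t$. Draw words $\xi_1,\dots,\xi_n$ independently from a law $\mathsf m$, and give each the weight $e^{-a}$. Suppose that $\alpha:=ne^{-a}\le1$, and put
\[
\mu=\frac{\mu_0+e^{-a}\sum_j\delta_{\xi_j}}{1+\alpha},\qquad
i_t(\xi,y)=\log\frac{\varphi_t(y-\xi)}{p^0_t(y)},\qquad o_t(\xi,y)=e^{i_t(\xi,y)-a}.
\]
Given Borel regions $\cR_t(\xi)$, define a score estimate for $\mu$ as follows. It equals the true score of $\mu$ on $\bigcup_j\cR_t(\xi_j)$, and the score of $\mu_0$ elsewhere.

Write $o_j=o_t(\xi_j,y)$ and $b_j=\nabla_yo_j\,\one\{y\notin\cR_t(\xi_j)\}$. The noisy density of $\mu$ is $p^0_t\,(1+\sum_jo_j)/(1+\alpha)$. Therefore
\begin{equation}\label{eq:err}
\esc^2\le\int_{\sigma^2/2}^\infty\E_{y\sim p^0_t}\frac{|\sum_jb_j|^2}{1+\sum_jo_j}\,dt,
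\qquad
\E_\xi\Bigl|\sum_jb_j\Bigr|^2\le n\,\E_\xi|b_1|^2+n^2|\E_\xi b_1|^2 .
\end{equation}

\begin{lemma}\label{lem:mart}
For every fixed $\xi$ and $w>0$, with $t_*=\sigma^2/2$,
\[
\int_{t_*}^\infty\E_{p^0_t}\bigl[|\nabla o_t|^2\one\{o_t\le w\}\bigr]dt\le2e^{-a}\,\E_{y\sim\N(\xi,t_*\Id)}\min\{o_{t_*}(\xi,y),w\}.
\]
\end{lemma}
\begin{proof}
Under the forward process of $\mu_0$, the likelihood ratio $o_t(\xi,Y_t)$ is a continuous nonnegative martingale in reversed time. Its quadratic variation is $|\nabla o_t|^2dt$. Let $\chi(0)=\chi'(0)=0$ and $\chi''=\one_{[0,w]}$. Then $\chi$ is convex and $0\le\chi(o)\le o\min\{o,w\}$. By the It\^o--Tanaka formula, localization and Jensen's inequality, the left side is at most $2\E_{p^0_{t_*}}\chi(o_{t_*})$. Finally, $o_{t_*}p^0_{t_*}=e^{-a}\varphi_{t_*}(\cdot-\xi)$.
\end{proof}

Run the sampler on the exact scores of $\mu_0$. Let $(t_k,y_k)_{k\le Q}$ be its queries, let $y_{Q+1}$ be its output, and put $t_{Q+1}=\sigma^2$.

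\begin{lemma}\label{lem:plant}
Let $\theta=\PP(\xi+\sigma Z\in\cR_{\sigma^2}(\xi))$ for $\xi\sim\mathsf m$. If the sampler is $(\delta,A)$-accurate on $\mathcal C$, then
\[
\theta\le\PP(\mu\notin\mathcal C)+4e^a\,\E\sum_{k=1}^{Q+1}\mathsf m\{\xi:y_k\in\cR_{t_k}(\xi)\}+\frac4\alpha\bigl(\delta^2+A\,\E\esc^2\bigr).
\]
\end{lemma}
\begin{proof}
Fix words with $\mu\in\mathcal C$, and let $\mathcal S=\bigcup_j\cR_{\sigma^2}(\xi_j)$. By Lemma~\ref{lem:change},
\[
\tfrac12e^{-a}\sum_j\PP_Z\bigl(\xi_j+\sigma Z\in\cR_{\sigma^2}(\xi_j)\bigr)\le p_{\sigma^2}(\mathcal S)\le2\wh p(\mathcal S)+2(\delta^2+A\esc^2).
\]
Couple the base and planted runs by using the same randomness. They agree until a query falls in one of the regions. So $\wh p(\mathcal S)$ is at most the probability that $y_k\in\cR_{t_k}(\xi_j)$ for some $j$ and some $k\le Q+1$. Take a union bound and average over the words, which are independent of the base run. When $\mu\notin\mathcal C$, bound the leftmost expression by $\alpha/2$.
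\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb1}}

Let $X\sim\mu_0$, $i=i_{\sigma^2}(X,Y_{\sigma^2})$, $i'=i_{t_*}(X,Y_{t_*})$ and $I=\E i=I_\sigma(\mu_0)$. An observation at level $t_*$ amounts to two conditionally independent observations at level $\sigma^2$, so $\E i'\le2I$. Since $\PP(i'<-x)\le e^{-x}$, we get $\E i'_+\le2I+1$.

We also need a crude tail bound. Let $g(y)=(2\sigma)^{-d}e^{-\|y\|_1/\sigma}$. Then
\[
i\le\|Y_{\sigma^2}\|_1/\sigma+\log\bigl(g/p^0_{\sigma^2}\bigr)(Y_{\sigma^2}),
\]
and the last term exceeds $x$ with probability at most $e^{-x}$. Hence $\E i_+^2\le2d^2\kappa+4$. With $a_1=2d^2\kappa$, this gives $\E(i-a_1)_+\le\E i_+^2/(4a_1)\le1$. Also $I\le\kappa\le a_1$.

Set $w=1/(64A)$, $\beta=w/a_1^2$ and $a_0=\log(1/\beta)\lesssim A+\log(2d\kappa)$. We may assume $a_0<a_1$, since otherwise $I\le a_0$ and we are done. For each $a\in[a_0,a_1]$, plant $n=\lceil\beta e^a\rceil$ words from $\mathsf m=\mu_0$, with $\cR_t(\xi)=\{y:o_t(\xi,y)>w\}$. Then $\beta\le\alpha\le2\beta$. The support is unchanged, and Markov's inequality for the second moment gives $\PP(\mu\notin\mathcal C)\le\alpha$.

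Here $\nabla\log o_t=(\xi-m_t(y))/t$, where $m_t$ is the denoiser of $\mu_0$. So
\[
|\E_\xi b_1|\le e^{-a}\,\E\bigl[|X-m_t(y)|\bigm|Y_t=y\bigr]/t .
\]
By \eqref{eq:err}, Lemma~\ref{lem:mart} and \eqref{eq:immse},
\[
\E\esc^2\le2\alpha\,\E\min\{e^{i'-a},w\}+4\alpha^2I .
\]

We now integrate Lemma~\ref{lem:plant} over $a\in[a_0,a_1]$, using three estimates. First, $\theta\ge\PP(i>a)$, so $\int\theta\,da\ge I-a_0-1$. Second, for every $(t,y)$,
\[
\int e^a\,\mu_0\{\xi:i_t(\xi,y)>a+\log w\}\,da\le w^{-1}\E_\xi e^{i_t(\xi,y)}=w^{-1}.
\]
Third, since $a_0\ge\log(1/w)$, we have $\int\E\min\{e^{i'-a},w\}\,da\le w(\E i'_++1)\le w(2I+2)$. Together these give
\[
I-a_0-1\le\frac4w(1+\E Q)+8Aw(2I+2)+a_1\Bigl(2\beta+\frac{4\delta^2}\beta+32A\beta I\Bigr).
\]
The middle term equals $(I+1)/4$. The last is at most $3$, by the choice of $\beta$ and the hypothesis on $\delta$. Hence $\frac34I\le256A(1+\E Q)+a_0+5$. \qed

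\subsection{Proof of Theorem~\ref{thm:lb2}}

Put $\ell=\log(1/\delta)$ and $D=\min\{(\ds+\ell)/2,\ c\sqrt{d/\log d}\}$. If $C_A$ is large, then $\ell$ is as large as we wish in terms of $A$, and $\ell/2\le D\le\delta^{-1/8}$.

\emph{The construction.} Let $\mu_0$ be the point mass at $0$. Take $a=D$ and $n=\lceil\delta e^D\rceil$. Then $n+1\le e^{\ds}$ and $\delta\le\alpha\le2\sqrt\delta$. Let $\mathsf m$ be uniform on the sphere of radius $r$, where
\[
512D\sigma^2\le r^2\le512D\sigma^2\delta^{-1/4}.
\]
Then $\alpha r^2\le\sigma^2\le M^2$, so $\mu\in\mathcal C$ always. Put $w=1/(200A)$, $a'=a+\log w\in[D/2,D]$, $\lambda=r^2/t$ and $\lambda_0=256D$. Define
\[
\cR_t(\xi)=\Bigl\{y:\ip y\xi>\frac{z(\lambda)\,|y|\,r}{\sqrt d}\Bigr\},\qquad
z(\lambda)=\begin{cases}a'/\sqrt\lambda+\sqrt\lambda/2,&\lambda\le\lambda_0,\\ 2\sqrt D,&\lambda>\lambda_0.\end{cases}
\]
Here $i_t=\ip y\xi/t-\lambda/2$ and $|\nabla o_t|=o_tr/t$, and $r^2t^{-2}dt=|d\lambda|$. For a unit vector $e$, the variable $\sqrt d\,\ip e\xi/r$ has moment generating function at most $e^{x^2/2}$ and density at most $Ce^{-x^2/2}$.

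Let $Y=\xi+\sqrt t\,Z$ and $\lambda>\lambda_0$. If $\ip Z\xi/r>-\sqrt\lambda/2$ and $|Z|\le\sqrt{\lambda d/(64D)}$, then $Y\in\cR_t(\xi)$, because $d\ge64D$. Gaussian concentration gives
\begin{equation}\label{eq:miss}
\PP(Y\notin\cR_t(\xi))\le2e^{-\lambda/8}\qquad(\lambda>\lambda_0).
\end{equation}
In particular $\theta\ge1/2$.

\emph{The score error.} Call $y$ typical if $|y|\le(1+1/\lambda_0)\sqrt{td}$. If $\lambda\le\lambda_0$ and $c$ is small, Gaussian concentration shows that $Y$ is atypical with probability at most $\exp(-d/(8\lambda_0^2))\le1/d$. By Cauchy--Schwarz, the integrand in \eqref{eq:err} is at most $\sum_j|b_j|^2/o_j$. Together with \eqref{eq:miss}, this shows that atypical points contribute at most $\alpha(\lambda_0/d+16e^{-\lambda_0/8})$.

For typical $y\notin\cR_t(\xi)$, we have $i_t\le(1+1/\lambda_0)\sqrt\lambda\,z(\lambda)-\lambda/2$. This is at most $a'+1$ if $\lambda\le\lambda_0$, and at most $-\lambda/4$ otherwise. In both cases $o_t\le ew$. By Lemma~\ref{lem:mart}, the term $n\E_\xi|b_1|^2$ in \eqref{eq:err} contributes at most $2ew\alpha$.

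For typical $y$ and $\lambda\le\lambda_0$, we also have $\E_\xi e^{i_t}\le\exp(\lambda|y|^2/(2td)-\lambda/2)\le e^{3/2}$. So the term $n^2|\E_\xi b_1|^2$ contributes at most $\alpha^2(e^3\lambda_0+2)$. Altogether, for large $C_A$,
\[
\E\esc^2\le\alpha\bigl(2ew+C(\alpha D+D/d+e^{-D})\bigr)\le6w\alpha .
\]
For every $r$ in the range, Lemma~\ref{lem:plant} now gives
\begin{equation}\label{eq:hit}
\frac1{16}\le e^a\,\E\sum_{k=1}^{Q+1}\mathsf m\{\xi:y_k\in\cR_{t_k}(\xi)\}.
\end{equation}

\emph{Averaging over scales.} For any fixed $(t,y)$, the probability in \eqref{eq:hit} is at most $Ce^{-z^2/2}/z$, where $z=z(\lambda)$. If $\lambda=2a'e^x\le\lambda_0$, then $z^2=2a'\cosh^2(x/2)\ge2a'+a'x^2/2$. Therefore
\[
\int e^a\,\mathsf m\{\xi:y\in\cR_t(\xi)\}\,d\log r^2
\lesssim\frac1{w\sqrt{a'}}\int_\R e^{-a'x^2/4}\,dx+\ell e^{-D}\lesssim\frac1{wD}.
\]
The base run does not depend on $r$, and the range of $\log r^2$ has length $\ell/4$. Integrating \eqref{eq:hit} over this range gives $D\ell\lesssim A(1+\E Q)$. \qed

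\end{document}
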